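# Gaussian Tails of Two-Timescale Stochastic Approximation with Markovian Noise: The Exact Range of the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem (CLT) of Hu, Doshi and Eun (2024) states that the rescaled slow and fast errors of two-timescale stochastic approximation with controlled Markovian noise converge to independent Gaussian vectors. We strengthen this to an approximation with vanishing *relative* error that reaches polynomially far into the joint tail. It holds conditionally on the iterates staying in a compact set. Four explicit conditions describe its range, and counterexamples show that the range is sharp. In particular, independence persists at $r$ slow and $s$ fast standard deviations only while $rs$ is small compared with the square root of the step-size ratio. On the logarithmic scale, we prove a moderate deviation principle that extends to vanishing deviations of the slow iterate, however slowly they vanish. As applications, we extend the efficiency ordering of sampling strategies to rare events and locate a scale at which GTD2 and TDC differ.

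## 1 INTRODUCTION

Two-timescale stochastic approximation (TTSA) seeks a common zero $z^*=(x^*,y^*)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ of two mean fields $\bar h_1,\bar h_2$ from noisy evaluations. It runs
$$
x_{n+1}=x_n+\beta_{n+1}h_1(x_n,y_n,\xi_{n+1}),\qquad 
y_{n+1}=y_n+\gamma_{n+1}h_2(x_n,y_n,\xi_{n+1}),\tag{1}
$$
where $\beta_n=o(\gamma_n)$ and the transition kernel of $\{\xi_n\}$ may depend on the iterates. Momentum methods, minimax algorithms and gradient temporal-difference (GTD) learning all have this form. The main result of Hu et al. (2024, Theorem 2.2) is that, given convergence to $z^*$,
$$
Z_n=(X_n,Y_n):=\Big(\frac{x_n-x^*}{\sqrt{\beta_n}},\frac{y_n-y^*}{\sqrt{\gamma_n}}\Big)\xrightarrow{d}G=(G_x,G_y),\tag{2}
$$
with $G_x$ and $G_y$ independent and Gaussian.

Failure probabilities and high-confidence error bars depend on the tails of $Z_n$, which (2) does not determine. Even a polynomial bound on the additive error in (2) exceeds the Gaussian tail after $O(\sqrt{\log n})$ standard deviations. This paper determines how far into the tails the limit $G$ remains correct.

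**Table 1.** Gaussian approximations for TTSA.

| Work | Result type | Noise | Nonlinear |
|---|---|---|---|
| Konda and Tsitsiklis (2004) | CLT | martingale | no |
| Mokkadem and Pelletier (2006) | CLT | martingale | yes |
| Hu et al. (2024); Wang and Zhang (2026) | CLT | controlled Markov | yes |
| Han et al. (2024) | functional CLT | martingale | yes |
| Butyrin et al. (2025) | additive error rate | martingale, Markov | no |
| This paper | relative error, sharp range | controlled Markov | yes |

### 1.1 Related Works

**Limit theorems for TTSA.** Table 1 lists the closest results. Wang and Zhang (2026) prove a Markovian CLT that needs smoothness only near the root. Sarkar and Aggarwal (2026) show that a Taylor remainder of order $1+\alpha$ biases the slow iterate by $\gamma_n^{(1+\alpha)/2}$, and one of our counterexamples adapts their construction. Singh et al. (2026) give concentration bounds for projected TTSA. None of these results identifies a rapidly vanishing probability up to a factor $1+o(1)$.

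**Cramér-type moderate deviations.** Relative-error results are known for independent sums (Feller, 1943) and martingales (Fan and Shao, 2022). Fang et al. (2026) treat multivariate martingales, with a logarithmic loss in the range. There are also results for single-timescale stochastic gradient methods (Dai et al., 2024; arXiv:2612.07081). We know of no such result for TTSA.

**Techniques.** We use the Poisson equation as in Benveniste et al. (1990), and we subtract a filtered noise from the iterates as in Chandak (2025). The cross-covariance in (4) goes back to Konda and Tsitsiklis (2004). Quadratic forms are handled by the Gaussian linearization used by Hsu et al. (2012). Eichelsbacher and Löwe (2017) apply Lindeberg's method to moderate deviation principles. We combine that method with a change of measure of Doob type.

### 1.2 Our Contributions

Theorem 2.2 upgrades (2) to a relative-error statement, for exponentials of Lipschitz functions and for joint tail probabilities. Theorem 2.3 shows that its range is sharp. Theorem 2.4 gives a moderate deviation principle beyond that range. These results allow general state spaces and step sizes that are not square summable, and they need regularity only locally.

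**Notations.** We write $z=(x,y)$, $h=(h_1,h_2)$ and $\Gamma_n=\operatorname{diag}(\beta_nI,\gamma_nI)$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Let $\mathcal F_n=\sigma(z_0,\xi_0,\dots,\xi_n)$. The class $\mathrm{Lip}(r,s)$ consists of the real functions with
$$|F(u,v)-F(u',v')|\le r|u-u'|+s|v-v'|.$$

## 2 MAIN RESULTS

### 2.1 Key Assumptions and a.s. Convergence

Let $\mathcal O$ be an open set containing $z^*$, and let $\mathcal O_x$ be its projection on the slow variable.

**A1.** $\beta_n=(n+1)^{-b}$ and $\gamma_n=(n+1)^{-a}$, with $0<a<b\le1$.

**A2.** On $\mathcal O$, the map $h(\cdot,\xi)$ is locally bounded and locally Lipschitz, uniformly in $\xi$.

**A3.** Given $\mathcal F_n$, the law of $\xi_{n+1}$ is $P_{z_n}(\xi_n,\cdot)$. On $\mathcal O$, the map $z\mapsto P_z$ is locally Lipschitz in the operator norm on bounded functions. Each such $P_z$ has an invariant law $\pi_z$, and $I-P_z+\mathbf 1\pi_z$ has a bounded inverse.

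**A4.** The mean field $\bar h(z)=\int h(z,\xi)\pi_z(d\xi)$ is $C^1$ on $\mathcal O$. There is a $C^1$ map $\lambda$ on $\mathcal O_x$, with graph in $\mathcal O$ and $\lambda(x^*)=y^*$, such that:

- Solutions of $\dot y=\bar h_2(x,y)$ started in $\mathcal O$ stay there and converge to $\lambda(x)$, and $\nabla_y\bar h_2(x,\lambda(x))$ is Hurwitz.
- Solutions of $\dot x=\hat h(x):=\bar h_1(x,\lambda(x))$ started in $\mathcal O_x$ stay there and converge to $x^*$.
- The largest real part $-\kappa_*$ of an eigenvalue of $K=\nabla\hat h(x^*)$ satisfies $\kappa_*>\frac12\mathbb 1_{\{b=1\}}$.

**A5.** With $Q=\nabla\bar h(z^*)$ and some $\alpha\in(0,1]$, we have $\bar h(z)=Q(z-z^*)+O(|z-z^*|^{1+\alpha})$ near $z^*$.

The invertibility in A3 holds for finite irreducible chains and for uniformly ergodic chains. For globally stable ODEs one may take $\mathcal O=\mathbb R^{d_1+d_2}$. If the two Hurwitz conditions hold only at the root, a small $\mathcal O$ satisfies A4.

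Hu et al. state (2) for $a>1/2$, $C^1$ updates and a continuous kernel. Their proof also uses a quadratic Taylor remainder and Lipschitz solutions of the Poisson equation. Assumptions A5 (with $\alpha=1$) and A3 supply these properties. Some hypothesis like A5 is unavoidable, as noted after Theorem 2.3.

Fix a compact neighborhood $\mathcal K\subset\mathcal O$ of $z^*$ and an integer $n_0\ge0$, and put
$$\Omega=\Omega(n_0)=\{z_n\in\mathcal K\text{ for all }n\ge n_0\}.$$

**Lemma 2.1 (Almost Sure Convergence).** *Under A1–A5, the event $\{z_n\to z^*\}$ is almost surely the increasing union of the events $\Omega(n_0)$.*

We condition on $\Omega$ and assume only that $\mathbb P(\Omega)>0$. The conditioning disappears when the iterates surely lie in $\mathcal K$. Almost sure boundedness cannot replace it, since it permits, for example, a linear recursion whose initial point has arbitrarily heavy tails.

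### 2.2 Overview of the Analysis

Let $U=\lim_n n^{-1}\operatorname{Cov}\big(\sum_{k\le n}h(z^*,\xi_k)\big)$, computed for the stationary chain with kernel $P_{z^*}$. Split $Q$ and $U$ into blocks and set $J=Q_{12}Q_{22}^{-1}$, so that $K=Q_{11}-JQ_{21}$. Put $U_x=[I,-J]\,U\,[I,-J]^T$. The limit in (2) is $G\sim N(0,V)$, where $V=\operatorname{diag}(V_x,V_y)$ and
$$
KV_x+V_xK^T+\mathbb 1_{\{b=1\}}V_x+U_x=0,\qquad Q_{22}V_y+V_yQ_{22}^T+U_{22}=0.\tag{3}
$$
The residual dependence between the iterates is described by
$$
V_{yx}=-Q_{22}^{-1}\big(Q_{21}V_x+V_yQ_{12}^T+U_{21}\big).\tag{4}
$$

Linearization writes $Z_n$ as a martingale plus a remainder. For tail estimates, the remainder must be small on the rare trajectories that produce a large deviation. We therefore test $Z_n$ against a function $e^F$ and tilt the noise, one step at a time, toward the trajectories that dominate $\mathbb Ee^{F(Z_n)}$. Under the tilted law, (1) is still a stable recursion with a small extra drift. A pathwise bound then controls exponential moments of all remainders, without logarithmic loss.

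### 2.3 Central Limit Theorem with Relative Error

For sequences $r_n,s_n\ge1$, consider the following conditions.

- **(Z1) Coupling:** $r_ns_n\sqrt{\beta_n/\gamma_n}\to0$.
- **(Z2) Slow bias:** $r_n\gamma_n^{(1+\alpha)/2}/\sqrt{\beta_n}\to0$.
- **(Z3) Fast nonlinearity:** $s_n^{2+\alpha}\gamma_n^{\alpha/2}\to0$.
- **(Z4) Memory:** if $b<1$, then $r_n^2n^{b-1}\to0$. If $b=1$, then $r_n=O(n^{\kappa_0-1/2})$ for some $\kappa_0<\kappa_*$.

Conditions (Z1) and (Z2) imply
$$
r_n^{2+\alpha}\beta_n^{\alpha/2}=\big(r_n\gamma_n^{(1+\alpha)/2}\beta_n^{-1/2}\big)\big(r_n\sqrt{\beta_n/\gamma_n}\big)^{1+\alpha}\to0.\tag{5}
$$
Hence $r_n=o(n^{b/6})$, and (Z4) is automatic when $b=1$ and $\kappa_*>2/3$.

**Theorem 2.2 (Relative-Error CLT).** *Assume A1–A5 and (Z1)–(Z4).*

*(i) We have*
$$
\sup_{F\in\mathrm{Lip}(r_n,s_n)}\left|\frac{\mathbb E[e^{F(Z_n)}\mid\Omega]}{\mathbb Ee^{F(G)}}-1\right|\to0 .
$$

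*(ii) Let $N_1,N_2$ be convex, positively homogeneous real functions, such as norms or linear forms. Suppose that each of $N_1(G_x)$ and $N_2(G_y)$ is positive with positive probability. Then, uniformly in $\rho\in[\frac12,r_n]$ and $\sigma\in[\frac12,s_n]$,*
$$
\frac{\mathbb P\big(N_1(X_n)>\rho,\ N_2(Y_n)>\sigma\mid\Omega\big)}{\mathbb P(N_1(G_x)>\rho)\;\mathbb P(N_2(G_y)>\sigma)}\to1 .
$$
*The same holds for each marginal.*

*(iii) Replace (Z1) by the weaker condition $\max(r_n,s_n)\sqrt{\beta_n/\gamma_n}\to0$. Then, uniformly in $|\theta|\le r_n$ and $|\eta|\le s_n$,*
$$
\log\mathbb E[e^{\theta^TX_n+\eta^TY_n}\mid\Omega]=\tfrac12\theta^TV_x\theta+\tfrac12\eta^TV_y\eta+\sqrt{\beta_n/\gamma_n}\;\eta^TV_{yx}\theta+o(1).
$$

Constant sequences satisfy (Z1)–(Z4) whenever $b<(1+\alpha)a$, and in particular when $\alpha=1$ and $a>1/2$. Part (i) with linear $F$, together with Lemma 2.1, then gives (2), even for singular $V$. Within its range, part (iii) shows that (Z1) is necessary for (i) in every model with $V_{yx}\ne0$.

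For example, take $\alpha=b=1$ and $\kappa_*>2/3$. The slow tail is then Gaussian up to $o(n^{\min(1-a,\,2a-1)/2})$ standard deviations. At $a=2/3$ this is Cramér's range $o(n^{1/6})$ for i.i.d. sums.

**Theorem 2.3 (Sharpness).** *Fix $a,b,\alpha$ and $r_n,s_n\ge1$. Suppose that one of (Z1)–(Z3) fails, or that $b<1$ and (Z4) fails. Then conclusion (ii), with $N_1(u)=u$ and $N_2(v)=v$, fails for some model satisfying A1–A5. This model has $d_1=d_2=1$, $\mathcal O=\mathbb R^2$, $V=I$, globally Lipschitz $C^1$ updates, i.i.d. four-valued noise, and $\mathbb P(\Omega)=1$.*

*For $b=1$ and any prescribed $\kappa_*\in(\frac12,1]$, the same holds if $r_nn^{1/2-\kappa_*}\not\to0$.*

Thus the conditions are necessary and sufficient over the model class, with one qualification: when $b=1$ and $\kappa_*\le2/3$, we identify only the critical exponent in (Z4). If $b\ge(1+\alpha)a$, the example for (Z2) with $r_n=1$ violates (2) itself. So $C^1$ regularity alone does not imply the CLT.

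On the logarithmic scale, the Gaussian description extends much further.

**Theorem 2.4 (Moderate Deviations).** *Assume A1–A5. Let $r_n\to\infty$, $r_n\sqrt{\beta_n}\to0$ and $\gamma_n^{(1+\alpha)/2}=o(r_n\sqrt{\beta_n})$. Under $\mathbb P(\cdot\mid\Omega)$, the sequence $X_n/r_n$ satisfies the large deviation principle with speed $r_n^2$ and rate function*
$$I(u)=\sup_\theta\big(\theta^Tu-\tfrac12\theta^TV_x\theta\big).$$
*If also $r_n\sqrt{\gamma_n}\to0$, the same holds for $Z_n/r_n$ with $V$ in place of $V_x$.*

The third condition on $r_n$ is automatic when $b\le(1+\alpha)a$. The upper limits on $r_n$ cannot be relaxed in general, because the iterates are bounded on $\Omega$.

## 3 APPLICATIONS

### 3.1 Performance Ordering for Rare Events

Hu et al. (2024, Proposition 3.2) show that a more efficient sampler reduces $V_x$ and $V_y$. The ordering extends to tail probabilities.

**Proposition 3.1.** *Consider two instances of (1) satisfying A1–A5, with the same step sizes and mean field, and with $U'-U$ positive semidefinite. Assume (Z1)–(Z4). Then, uniformly over convex $F\in\mathrm{Lip}(r_n,s_n)$,*
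$$\mathbb E[e^{F(Z_n)}\mid\Omega]\le(1+o(1))\,\mathbb E[e^{F(Z_n')}\mid\Omega'].$$
*If $V_x,V_y\neq0$ and $N_1,N_2$ are norms, the tail probabilities in Theorem 2.2(ii) are ordered in the same way.*

### 3.2 Separating the Nonlinear GTD Algorithms

The GTD2 and TDC updates, as written in Hu et al. (2024, Appendix A.4.1), share $h_2$ and satisfy $h_1^{\rm TDC}=h_1^{\rm GTD2}+h_2$. Hu et al. show that they have the same limit $G$.

**Proposition 3.2.** *Suppose both algorithms satisfy A1–A5. Under (Z1)–(Z4), the ratio of their tail probabilities in Theorem 2.2(ii) tends to one. Under the conditions of Theorem 2.2(iii),*
$$
\log\frac{\mathbb E^{\rm TDC}[e^{\theta^TX_n+\eta^TY_n}\mid\Omega]}{\mathbb E^{\rm GTD2}[e^{\theta^TX_n+\eta^TY_n}\mid\Omega]}=\sqrt{\beta_n/\gamma_n}\;\eta^TV_y\theta+o(1).
$$

Take $\alpha=1$ and the exponents $a=0.501$, $b=0.6$ used in the simulations of Hu et al. The second statement then applies with $r_n=s_n=(\gamma_n/\beta_n)^{1/4}$. If $V_y\neq0$, the two algorithms differ at that scale.

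## 4 CONCLUSION

The product Gaussian limit of TTSA is accurate in relative error over the region (Z1)–(Z4), and this region is sharp in the sense of Theorem 2.3. Its boundary is set by the coupling of the timescales, the slow bias, the fast nonlinearity and the memory of the slow recursion. Beyond it, the limiting covariance still determines the exponential order of moderate deviations.

# Supplementary Materials

Throughout, $z^*=0$ and $\tau=\inf\{k\ge n_0:z_k\notin\mathcal K\}$, so that $\Omega=\{\tau=\infty\}$. The constants $C,c>0$, and those in $O(\cdot)$, are deterministic and independent of the time indices and of $r_n,s_n$. The classical results (R1)–(R4) are stated in Appendix A.6.

## A.1 Proof of Lemma 2.1

We prove a stronger estimate, Lemma A.2, which is also the main input for Theorem 2.2.

### A.1.1 Decomposition of the Markovian Noise

The identity $(\pi_{z'}-\pi_z)(I-P_z+\mathbf 1\pi_z)=\pi_{z'}(P_{z'}-P_z)$ shows that $\pi_z$ is continuous in $z$. The inverse in A3 is therefore continuous and locally bounded. The same identity then shows that both are locally Lipschitz. Hence
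$$g(z,\cdot)=(I-P_z+\mathbf 1\pi_z)^{-1}\big(h(z,\cdot)-\bar h(z)\big)$$
is bounded and Lipschitz on $\mathcal K$. It solves $g-Pg=h-\bar h$, where $Pg(z,\cdot)=P_zg(z,\cdot)$.

Put $\nu_k=Pg(z_k,\xi_k)$. Let $M_k=g(z_{k-1},\xi_k)-\nu_{k-1}$ for $n_0<k\le\tau$, and $M_k=0$ otherwise. These are bounded martingale differences. Since $|z_k-z_{k-1}|\le C\gamma_k$, for $n_0<k<\tau$ we have
$$
h(z_{k-1},\xi_k)=\bar h(z_{k-1})+M_k+\nu_{k-1}-\nu_k+O(\gamma_k).\tag{6}
$$
For these $k$, the conditional covariance $\Sigma_k=\mathbb E[M_kM_k^T\mid\mathcal F_{k-1}]$ equals $\Sigma(z_{k-1},\xi_{k-1})$, where $\Sigma=P(gg^T)-(Pg)(Pg)^T$ is Lipschitz in $z$. The same decomposition for the chain frozen at $0$ gives $\pi_0\Sigma(0,\cdot)=U$. So there is a bounded matrix function $\psi$ with
$$
\Sigma(0,\cdot)-U=\psi-P_0\psi.\tag{7}
$$

### A.1.2 Deterministic Estimates

Fix $\frac12\mathbb 1_{\{b=1\}}<\kappa<\kappa_1<\kappa_2<\min(\kappa_*,1)$ and a compact neighborhood $\mathcal K'\subset\mathcal O$ of $\mathcal K$. Let $\phi_t(x)$ and $\phi^x_t(y)$ be the slow and fast flows.

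The Hurwitz conditions give exponential decay near the equilibria, uniformly for $x$ in a compact set. By attraction and compactness, trajectories from $\mathcal K'$ reach these neighborhoods in bounded time. Thus, for some $\kappa'\in(0,1)$ and all $(x,y)\in\mathcal K'$,
$$
|\phi_t(x)|\le Ce^{-\kappa_2t}|x|,\qquad|\phi^x_t(y)-\lambda(x)|\le Ce^{-3\kappa't}|y-\lambda(x)|.
$$
Define the standard converse Lyapunov functions
$$
\Lambda_1(x)=\sup_{t\ge0}e^{\kappa_1t}|\phi_t(x)|,\qquad\Lambda_2(x,y)=\sup_{t\ge0}e^{2\kappa't}|\phi^x_t(y)-\lambda(x)|.
$$
The suprema are attained in a bounded time interval, so both functions are Lipschitz on $\mathcal K'$. They are comparable to $|x|$ and $|y-\lambda(x)|$, and they decay along their flows at rates at least $\kappa_1$ and $2\kappa'$. Extend them to nonnegative Lipschitz functions on the whole space.

For $1\le j\le k$, set
$$
\Pi^x_{k,j}=\prod_{i=j+1}^k(1-\kappa\beta_i),\qquad\Pi^y_{k,j}=\prod_{i=j+1}^k(1-\kappa'\gamma_i),\qquad T_{kj}=\beta_j\Pi^x_{k,j}+\gamma_j\Pi^y_{k,j},
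$$
and let $T_{kj}=0$ for $j>k$. Comparison with integrals gives, for fixed $e\in\mathbb R$ and $p>0$,
$$
\sum_{j\le k}j^{-e}(\Pi^y_{k,j})^p\le \frac{Ck^{-e}}{\gamma_k},\qquad\sum_{k\ge j}\Pi^y_{k,j}\le \frac C{\gamma_j},\qquad\gamma_j\Pi^y_{k,j}\le C\gamma_k.\tag{8}
$$
If $b<1$, the same bounds hold for $(\Pi^x,\beta)$. If $b=1$, then $\Pi^x_{k,j}\asymp(j/k)^\kappa$ with $\kappa>1/2$. In both cases,
$$
\sum_jT_{kj}j^{-e}\le Ck^{-e}\ \ (e\le\tfrac12),\qquad\sum_kT_{kj}k^{-1/2}\le Cj^{-1/2},\qquad\sum_jT_{kj}^2\le C\gamma_k.\tag{9}
$$
So $T$ is bounded on $\ell^\infty$, and on $\ell^2$ by Schur's test. By interpolation it is bounded on $\ell^{2+\alpha}$.

**Lemma A.1.** *For every $C_0>0$ there are $l_0$ and $C$ with the following property. Let $l\ge l_0$, and suppose that nonnegative sequences satisfy, for $l<k\le k_1$,*
$$
\begin{aligned}
p_k&\le(1-\kappa_1\beta_k)p_{k-1}+C_0\beta_k(q_{k-1}+f_k),\\
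q_k&\le(1-2\kappa'\gamma_k)q_{k-1}+C_0\beta_k(p_{k-1}+q_{k-1})+C_0\gamma_kf_k.
\end{aligned}\tag{10}
$$
*Put $S_k=\Pi^x_{k,l}(p_l+\beta_lq_l/\gamma_l)+\sum_{j=l+1}^k\beta_j\Pi^x_{k,j}f_j$. Then, for $l\le k\le k_1$,*
$$
p_k\le CS_k,\qquad q_k\le C\Big(S_k+\Pi^y_{k,l}q_l+\sum_{j=l+1}^k\gamma_j\Pi^y_{k,j}f_j\Big).
$$

*Proof.* For large $k$,
$$q_k\le(1-\kappa'\gamma_k)q_{k-1}+C_0\beta_kp_{k-1}+C_0\gamma_kf_k.$$
Let $v_k=p_k+(2C_0/\kappa')(\beta_k/\gamma_k)q_k$. Since $\beta_k/\gamma_k$ decreases to zero and $\kappa<\kappa_1$, we get $v_k\le(1-\kappa\beta_k)v_{k-1}+C\beta_kf_k$ for large $k$. Hence $p_k\le CS_k$.

Now iterate the inequality for $q_k$. Since $S_{j-1}\le S_k/\Pi^x_{k,j-1}$, the terms involving $p$ contribute at most
$$CS_k\sum_j\beta_j\prod_{i=j+1}^k(1-\kappa'\gamma_i/2)\le CS_k.\qquad\square$$

### A.1.3 Bounds under Tilted Laws

Let $(c_k)$ be a deterministic, nonnegative, finitely supported sequence with $\delta=\max_kc_k\le1$. We call $\tilde{\mathbb P}$ a *tilted law* if $d\tilde{\mathbb P}/d\mathbb P=\prod_k\ell_k$, where each $\ell_k>0$ is $\mathcal F_k$-measurable, $\mathbb E[\ell_k\mid\mathcal F_{k-1}]=1$, and $|\ell_k-1|\le C_1c_k$. Constants below may depend on $C_1$, but not on $(c_k)$. Define
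$$
\Theta=\sum_{n_0\le k<\tau}c_k|z_k|^{1+\alpha},\qquad\mathcal E_0=\sum_k\big(c_k\gamma_k^{(1+\alpha)/2}+c_k^{2+\alpha}\big).
$$

**Lemma A.2.** *Every tilted law satisfies the following.*

*(a) If $k\ge n_0$ and $\epsilon\ge C(\sqrt{\gamma_k}+\delta)$, then $\tilde{\mathbb P}(k<\tau,\ |z_k|\ge\epsilon)\le2e^{-c\epsilon^2/\gamma_k}$.*

*(b) For each $p>0$, we have $\tilde{\mathbb E}e^{p\Theta}\le e^{C_p\mathcal E_0}$ once $\delta$ is small enough.*

*Proof.* **A pathwise bound.** The variables $\tilde M_k=M_k-\tilde{\mathbb E}[M_k\mid\mathcal F_{k-1}]=M_k+O(c_k)$ are bounded $\tilde{\mathbb P}$-martingale differences. Define the bounded filtered noise
$$
L_k=\Big(\sum_{j\le k}\beta_j\Pi^x_{k,j}\tilde M^x_j,\ \sum_{j\le k}\gamma_j\Pi^y_{k,j}\tilde M^y_j\Big).
$$
It satisfies $L_k-L_{k-1}=\Gamma_k(\tilde M_k+O(|L_{k-1}|))$. Put $\hat z_k=z_k-L_k+\Gamma_k\nu_k$ and $f_k=\gamma_k+c_k+|L_{k-1}|$. By (6), for $n_0<k<\tau$,
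$$
\hat z_k=\hat z_{k-1}+\Gamma_k\big(\bar h(z_{k-1})+O(f_k)\big),\qquad|\hat z_{k-1}-z_{k-1}|\le Cf_k.
$$
We claim that $p_k=\Lambda_1(\hat x_k)$ and $q_k=\Lambda_2(\hat z_k)$ satisfy (10).

Suppose first that $f_k$ is below a small constant. Then all points involved lie in $\mathcal K'$, and
$$
\hat x_k=\phi_{\beta_k}(\hat x_{k-1})+O\big(\beta_k(q_{k-1}+f_k)\big),\qquad\hat y_k=\phi^{\hat x_{k-1}}_{\gamma_k}(\hat y_{k-1})+O(\gamma_kf_k).
$$
Also $|\hat x_k-\hat x_{k-1}|\le C\beta_k(p_{k-1}+q_{k-1}+f_k)$. The Lipschitz and decay properties of $\Lambda_1,\Lambda_2$ give (10).

If $f_k$ exceeds that constant, (10) holds with a larger $C_0$. Indeed, $p$ and $q$ are bounded, with increments $O(\beta_k)$ and $O(\gamma_k)$.

Apply Lemma A.1 from the fixed time $l=\max(l_0,n_0)$, using (9) and $\Pi^x_{k,l}+\Pi^y_{k,l}\le C\sqrt{\gamma_k}$. Earlier times are covered by boundedness. For $n_0\le k<\tau$ we obtain
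$$
|z_k|\le C\big(\sqrt{\gamma_k}+(Tc)_k+\zeta_k\big),\qquad\zeta_k:=|L_k|+\sum_jT_{kj}|L_{j-1}|.\tag{11}
$$

**Part (a).** By Azuma's inequality and (9), $|L_j|$ has sub-Gaussian norm at most $C\sqrt{\gamma_j}$ under $\tilde{\mathbb P}$. The triangle inequality and (9) give the bound $C\sqrt{\gamma_k}$ for the sub-Gaussian norm of $\zeta_k$. Since $(Tc)_k\le C\delta$, (11) proves (a).

**Part (b).** Hölder's inequality gives $\sum c_k(Tc)_k^{1+\alpha}\le C\sum c_k^{2+\alpha}$. With $\sigma_k=\sqrt{\gamma_k}+c_k$, we have $\zeta_k^{1+\alpha}\le\sigma_k^{1+\alpha}+\sigma_k^{\alpha-1}\zeta_k^2$. Therefore
$$
\Theta\le C\mathcal E_0+C\sum_kw_k\zeta_k^2,\qquad w_k:=c_k\sigma_k^{\alpha-1},
$$
where $\max w_k\le\delta^\alpha$ and $\sum w_k\gamma_k\le\mathcal E_0$.

By Cauchy–Schwarz and (9),
$$\zeta_k^2\le2|L_k|^2+Ck^{-1/2}\sum_jT_{kj}j^{1/2}|L_{j-1}|^2.$$
Hence $\sum w_k\zeta_k^2\le\sum w_j'|L_j|^2$, where
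$$w'_j=2w_j+C(j+1)^{1/2}\sum_kw_kk^{-1/2}T_{k,j+1}.$$
The second bound in (9) gives $\max w_j'\le C\delta^\alpha$. The first, with $e=a-\frac12$, gives $\sum w'_j\gamma_j\le C\mathcal E_0$.

Stack the relevant $\tilde M_k$ into a vector $\tilde M$. We have shown that $p\Theta\le C_p\mathcal E_0+|B\tilde M|^2$ for a deterministic matrix $B$. By (9) and the $\ell^2$ bound for $T$, it satisfies $\|B\|^2\le C_p\delta^\alpha$ and $\operatorname{tr}BB^T\le C_p\mathcal E_0$.

Azuma's bound gives $\tilde{\mathbb E}e^{v^T\tilde M}\le e^{C|v|^2}$ for deterministic $v$. Let $\mathsf n$ be an independent standard Gaussian vector. For small $\delta$,
$$
\tilde{\mathbb E}e^{|B\tilde M|^2}=\tilde{\mathbb E}e^{\sqrt2\,\mathsf n^TB\tilde M}\le\mathbb Ee^{2C|B^T\mathsf n|^2}=\det(I-4CBB^T)^{-1/2}\le e^{4C\operatorname{tr}BB^T}.\qquad\square
$$

*Proof of Lemma 2.1.* Lemma A.2(a) with $c_k\equiv0$ and the Borel–Cantelli lemma give $z_n\to0$ almost surely on $\Omega$. The reverse inclusion holds because $\mathcal K$ is a neighborhood of $0$. $\square$

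## A.2 Proof of Theorem 2.2

### A.2.1 The Linearized Recursion

Let $r\ge1$, $0\le s\le r\sqrt{\gamma_n/\beta_n}$ and $m\le n/2$ depend on $n$, with $m\to\infty$. Put $D=\operatorname{diag}(rI,sI)$. For $m\le k\le n$, define
$$
A_k=D\Gamma_n^{-1/2}(I+\Gamma_nQ)\cdots(I+\Gamma_{k+1}Q)\Gamma_k,
$$
$$
c^x_k=r\beta_n^{-1/2}\beta_k\Pi^x_{n,k},\qquad c_k=c^x_k+s\gamma_n^{-1/2}\gamma_k\Pi^y_{n,k}.
$$
Set $c_k=0$ for other $k$. Consecutive $c_k$ in $[m,n]$ are comparable. We assume that $\delta=\max c_k\to0$, which will be checked in each application. Define
$$
\mathcal E=\mathcal E_0+\delta+\frac{c_m}{\beta_m}+\sum_kc_k^2\frac{\beta_k}{\gamma_k}+\mathbb 1_{\{b<1\}}r^2n^{b-1},\qquad\mathcal V=\sum_{k=m+1}^nA_kUA_k^T.
$$
Let $V_n$ be the symmetric matrix with diagonal blocks $V_x,V_y$ and lower-left block $\sqrt{\beta_n/\gamma_n}\,V_{yx}$.

**Lemma A.3.** *For large $n$:*

*(a) $\|A_k\|\le Cc_k$, the first block column of $A_k$ is $O(c^x_k)$, and $\|A_k-A_{k-1}\|\le C\gamma_kc_k$.*

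*(b) On $\Omega$, $\big|DZ_n-\sum_{k=m+1}^nA_kM_k\big|\le C(\mathcal E+\Theta)$.*

*(c) $\|\mathcal V-DV_nD\|\le C\mathcal E$.*

*Proof.* (a) Run the linear recursion $z_j=(I+\Gamma_jQ)z_{j-1}$ from time $k$, and put $w=y+Q_{22}^{-1}Q_{21}x$. Then
$$
x_j=(I+\beta_jK)x_{j-1}+\beta_jQ_{12}w_{j-1},\qquad w_j=(I+\gamma_jQ_{22})w_{j-1}+Q_{22}^{-1}Q_{21}(x_j-x_{j-1}).
$$
In suitable norms, $\|I+\beta_jK\|\le1-\kappa_1\beta_j$ and $\|I+\gamma_jQ_{22}\|\le1-2\kappa'\gamma_j$ for large $j$. Lemma A.1 with $f=0$, together with $\Pi^y_{n,k}\le\Pi^x_{n,k}$, gives
$$
|x_n|\le CS,\qquad|y_n|\le C(S+\Pi^y_{n,k}|y_k|),\qquad S=\Pi^x_{n,k}\big(|x_k|+\beta_k|y_k|/\gamma_k\big).
$$
Since $s\gamma_n^{-1/2}\le r\beta_n^{-1/2}$, the first two claims follow. The third follows from $A_{k-1}=A_k(\Gamma_k^{-1}\Gamma_{k-1}+Q\Gamma_{k-1})$.

(b) By (6) and A5,
$$
DZ_n=A_m\Gamma_m^{-1}z_m+\sum_{k=m+1}^nA_k\big(M_k+\nu_{k-1}-\nu_k+O(\gamma_k+|z_{k-1}|^{1+\alpha})\big).
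$$
The first term is $O(c_m/\beta_m)$. Summation by parts and (a) bound the $\nu$ terms by $C(\delta+\sum c_k\gamma_k)\le C\mathcal E$. The remainders contribute $O(\mathcal E+\Theta)$.

(c) Let $R_k=\Gamma_k^{1/2}V_k\Gamma_k^{1/2}$, and define $E_k$ by
$$R_k=(I+\Gamma_kQ)R_{k-1}(I+\Gamma_kQ)^T+\Gamma_k(U+E_k)\Gamma_k.$$
Iterating this identity gives
$$
DV_nD-\mathcal V=A_m\Gamma_m^{-1}R_m\Gamma_m^{-1}A_m^T+\sum_{k=m+1}^nA_kE_kA_k^T.\tag{12}
$$
The first term is $O(c_m^2/\beta_m)$.

Put $H=\begin{pmatrix}V_x&0\\V_{yx}&V_y\end{pmatrix}$. Then $R_{k-1}\Gamma_k^{-1}=H+O(\beta_k/\gamma_k)$, so
$$
E_k=\Gamma_k^{-1}(R_k-R_{k-1})\Gamma_k^{-1}-(QH+H^TQ^T+U)+O(\beta_k/\gamma_k+\gamma_k).
$$
The first term on the right is $\operatorname{diag}(-bk^{b-1}V_x,0)+O(\beta_k/\gamma_k)$. In $QH+H^TQ^T+U$, the lower-right block vanishes by (3), and the off-diagonal blocks vanish by (4). Substituting (4) into the upper-left block gives $KV_x+V_xK^T+U_x=-\mathbb 1_{\{b=1\}}V_x$. Therefore
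$$E_k=-\mathbb 1_{\{b<1\}}\operatorname{diag}(bk^{b-1}V_x,0)+O(\beta_k/\gamma_k+\gamma_k).$$
Insert this into (12) and use (a). For $b<1$, (8) gives $\sum(c_k^x)^2k^{b-1}\le Cr^2n^{b-1}$. $\square$

### A.2.2 A Multiplicative Lindeberg Argument

**Lemma A.4.** *Fix $\vartheta>0$. Uniformly over positive $C^3$ functions $f$ with $\|\nabla^jf\|\le\vartheta f$ for $j=1,2,3$,*
$$
\big|\log\mathbb E[f(DZ_n)\mid\Omega]-\log\mathbb Ef(N(0,\mathcal V))\big|\le C_\vartheta\,\mathcal E+o(1).
$$

*Proof.* **The tilt.** Let $\mathsf n_j$ be independent $N(0,U)$ vectors, and put
$$
\varphi_k(w)=\mathbb Ef\Big(w+\sum_{j=k+1}^nA_j\mathsf n_j\Big),\qquad W_k=\sum_{j=m+1}^kA_jM_j.
$$
Then $\varphi_n=f$ and $\varphi_m(0)=\mathbb Ef(N(0,\mathcal V))$. Also $\|\nabla^j\varphi_k\|\le\vartheta\varphi_k$, so $\varphi_k(w+v)\le e^{\vartheta|v|}\varphi_k(w)$. The ratios
$$
\ell_k=\frac{\varphi_k(W_k)}{\mathbb E[\varphi_k(W_k)\mid\mathcal F_{k-1}]}=1+O(c_k),\qquad m<k\le n,
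$$
therefore define a tilted law $\tilde{\mathbb P}$.

Let $H_k=(\nabla^2\varphi_k/\varphi_k)(W_{k-1})$ and $B_k=A_k^TH_kA_k$. With the trace inner product, Taylor's formula gives
$$
\begin{aligned}
\mathbb E[\varphi_k(W_k)\mid\mathcal F_{k-1}]&=\varphi_k(W_{k-1})\big(1+\tfrac12\langle B_k,\Sigma_k\rangle+O(c_k^3)\big),\\
\varphi_{k-1}(W_{k-1})&=\varphi_k(W_{k-1})\big(1+\tfrac12\langle B_k,U\rangle+O(c_k^3)\big).
\end{aligned}
$$
Multiplying the ratios $\varphi_k(W_k)/\varphi_{k-1}(W_{k-1})$ yields
$$
f(W_n)=\varphi_m(0)\,\frac{d\tilde{\mathbb P}}{d\mathbb P}\,\exp\Big(\tfrac12\sum_{k=m+1}^n\langle B_k,\Sigma_k-U\rangle+O(\mathcal E)\Big).\tag{13}
$$

**Averaging the covariance.** The map $\nabla^2\varphi_k/\varphi_k$ is uniformly bounded and Lipschitz. Moreover, $\nabla^j\varphi_k=\nabla^j\varphi_{k+1}+O(c_k\varphi_{k+1})$ for $j=0,2$. So $H_{k+1}-H_k=O(c_k)$, and
$$\|B_k\|\le Cc_k^2,\qquad\|B_{k+1}-B_k\|\le Cc_k^2(\gamma_k+c_k).$$
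Let $\Psi_k=\psi(\xi_k)-\tilde{\mathbb E}[\psi(\xi_k)\mid\mathcal F_{k-1}]$. By (7) and A3, on $\Omega$,
$$
\Sigma_k-U=\psi(\xi_{k-1})-\psi(\xi_k)+\Psi_k+O(|z_{k-1}|+c_k).
$$
In (13), the first difference contributes $O(\mathcal E)$ after summation by parts. The last term contributes $O(\mathcal E+\Theta)$, because $c_k|z|\le C(c_k^{1+\alpha}+|z|^{1+\alpha})$ on $\mathcal K$. What remains is $\mathcal N=\sum\langle B_k,\Psi_k\rangle$, a sum of $\tilde{\mathbb P}$-martingale differences of size $O(c_k^2)$.

Combining this with Lemma A.3(b), on $\Omega$ we have
$$
f(DZ_n)=\varphi_m(0)\,\frac{d\tilde{\mathbb P}}{d\mathbb P}\,e^{\Delta},\qquad|\Delta|\le\mathcal R:=C(\mathcal E+\Theta+|\mathcal N|).\tag{14}
$$
Azuma's bound gives $\tilde{\mathbb E}e^{|\mathcal N|/\delta}\le2\exp(C\delta^{-2}\sum c_k^4)$. For fixed $p$ and small $\delta$, Jensen's inequality then gives
$$\tilde{\mathbb E}e^{p|\mathcal N|}\le2^{p\delta}\exp\Big(Cp\sum c_k^3\Big)\le e^{C_p\mathcal E}.$$
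By Lemma A.2(b) and Cauchy–Schwarz, $\tilde{\mathbb E}e^{\mathcal R}\le e^{C\mathcal E}$.

**Conditioning.** If $\tau=k+1>m$ and $m$ is large, then $|z_k|$ exceeds a fixed positive constant. By Lemma A.2(a), both $\mathbb P$ and $\tilde{\mathbb P}$ give $\{m<\tau<\infty\}$ probability at most $2\sum_{k\ge m}e^{-c/\gamma_k}=o(1)$. The two laws agree on $\mathcal F_m$, so $\tilde{\mathbb P}(\Omega)=\mathbb P(\Omega)+o(1)$.

Now (14) gives
$$\mathbb E[f(DZ_n)\mid\Omega]=(1+o(1))\,\varphi_m(0)\,\tilde{\mathbb E}[e^\Delta\mid\Omega].$$
The last factor lies between $\tilde{\mathbb E}[e^{\mathcal R}\mid\Omega]^{-1}$ and $\tilde{\mathbb E}[e^{\mathcal R}\mid\Omega]$. Finally,
$$\tilde{\mathbb E}[e^{\mathcal R}\mid\Omega]\le1+\frac{e^{C\mathcal E}-1}{\tilde{\mathbb P}(\Omega)}\le e^{C\mathcal E/\tilde{\mathbb P}(\Omega)}.\qquad\square$$

### A.2.3 Parts (i) and (iii)

Let $\omega=\mathbb 1_{\{b=1\}}rn^{1/2-\kappa}$. If $b=1$, then $c^x_k\asymp\omega k^{\kappa-1}$. Together with (8), this gives
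$$
\begin{aligned}
\sum c_k\gamma_k^{(1+\alpha)/2}&\le C\big(r\gamma_n^{(1+\alpha)/2}\beta_n^{-1/2}+s\gamma_n^{\alpha/2}+\omega\log n\big),\\
\sum c_k^{2+\alpha}&\le C\big(r^{2+\alpha}\beta_n^{\alpha/2}+s^{2+\alpha}\gamma_n^{\alpha/2}+\omega^{2+\alpha}\log n\big),\\
\sum c_k^2\beta_k/\gamma_k&\le C\big((r^2+s^2)\beta_n/\gamma_n+\omega^2\log n\big),\\
c_m/\beta_m&\le C\omega m^\kappa+o(1).
\end{aligned}\tag{15}
$$
The last line holds whenever $r$ and $s$ grow at most polynomially, since $m\le n/2$.

Assume the conditions of (iii), which are weaker than those of (i). Take $r=r_n$, $s=s_n$ and $m=\lceil\log n\rceil$. Relation (5) still holds. If $b=1$, then (Z4) and $r_n=o(n^{1/6})$ let us choose $\kappa$ so that $\omega$ decays polynomially. Every line of (15) now tends to zero, and so does $\delta$, since $\delta^{2+\alpha}\le\sum c_k^{2+\alpha}$. With (Z4), we conclude that $\mathcal E\to0$.

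Part (iii) follows from Lemmas A.4 and A.3(c), applied to $f(w)=e^{t^Tw}$ with $t=(\theta/r,\eta/s)$.

For (i), condition (Z1) and Lemma A.3(c) give $\|\mathcal V-DVD\|\to0$. Put $\mathcal V_t=(1-t)\mathcal V+tDVD$. For $f$ as in Lemma A.4, Gaussian integration by parts gives
$$
\frac d{dt}\mathbb Ef(N(0,\mathcal V_t))=\tfrac12\big\langle DVD-\mathcal V,\ \mathbb E\nabla^2f(N(0,\mathcal V_t))\big\rangle.
$$
The logarithmic derivative is thus $o(1)$. Hence $\mathbb E[f(DZ_n)\mid\Omega]/\mathbb Ef(DG)\to1$, uniformly for each fixed $\vartheta$.

If $F\in\mathrm{Lip}(r,s)$, then $F\circ D^{-1}$ is $\sqrt2$-Lipschitz. Mollification gives a function $F_\epsilon$ within $\epsilon$ of it, whose first three derivatives are bounded by $C_\epsilon$. Apply the preceding limit to $f=e^{F_\epsilon}$, and then let $\epsilon\to0$. $\square$

### A.2.4 Part (ii)

Let $\mathcal T(\rho)=\mathbb P(N_1(G_x)>\rho)$, which lies in $(0,1)$ for $\rho>0$. By (R1), $\mathcal T=\bar\Phi\circ u$ for a concave nondecreasing function $u$ on $(0,\infty)$. Such a function is Lipschitz on $[\frac14,\infty)$. On that interval, therefore, $|(\log\mathcal T)'(\rho)|\le C\rho$ almost everywhere, and $\mathcal T(\rho)\ge e^{-C\rho^2}$. For $\rho\ge\frac12$ it follows that
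$$
\mathcal T(\rho-t/\rho)\le e^{Ct}\mathcal T(\rho)\quad(t\ge0),\qquad\mathcal T(\rho+t/\rho)\ge e^{-Ct}\mathcal T(\rho)\quad(0\le t\le1).\tag{16}
$$
For the first bound, note that $\rho-t/\rho<\frac14$ forces $t\ge\rho^2/2$.

Fix a large $\mu$. With $w=\rho(N_1(\cdot)-\rho)$, set
$$
\chi^+=\min(1,e^{\mu^2w}),\qquad\chi^-=\min(1,e^{\mu^2w-\mu})-e^{-\mu}\chi^+.
$$
Then $(1-e^{-\mu})\mathbb 1_{\{w>1/\mu\}}\le\chi^-\le\mathbb 1_{\{w>0\}}\le\chi^+$. By (16),
$$
\mathbb E\chi^+(G_x)=\int_0^\infty\mu^2e^{-\mu^2t}\,\mathcal T(\rho-t/\rho)\,dt\le\frac{\mu^2}{\mu^2-C}\,\mathcal T(\rho),
$$
$$
\mathbb E\chi^-(G_x)\ge(1-e^{-\mu})e^{-C/\mu}\,\mathcal T(\rho).
$$

Define $\chi_2^\pm$ in the same way from $N_2$ and $\sigma$. Each of $\chi^+\chi_2^+$ and $\chi^-\chi_2^-$ is a signed sum of at most four functions $e^F\le\chi^+\chi_2^+$, with $F\in\mathrm{Lip}(C\mu^2r_n,C\mu^2s_n)$. Conditions (Z1)–(Z4) are unaffected by constant factors, so (i) applies to each term. Use the independence of $G_x$ and $G_y$, let $n\to\infty$, and then let $\mu\to\infty$. For a marginal, omit one factor. $\square$

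## A.3 Proof of Theorem 2.3

Let $\xi_n=(\varepsilon_n,\varepsilon_n')$ consist of independent fair signs. The *baseline* model is
$$
h_1=-x+\varsigma\varepsilon,\qquad h_2=-y+\sqrt2\,\varepsilon',\qquad\varsigma^2=2-\mathbb 1_{\{b=1\}},\qquad z_0=0.
$$
Its iterates carry a superscript $0$, and $|y^0_k|\le\sqrt2$. If (ii) fails for the baseline, we are done, so assume that it holds.

Let $\varrho$ be an even, bounded $C^1$ function that is nondecreasing on $[0,\infty)$, with $|\varrho'|\le\frac12$ and $\varrho(y)=|y|^{1+\alpha}/20$ for $|y|\le3$. Every model below satisfies A1–A5 globally, has surely bounded iterates, and has $V=I$.

We work along a subsequence on which the offending quantity is bounded away from zero. Write $r=r_n$ and $s=s_n$, and let $\epsilon\in(0,\frac12]$ denote a small constant. Since $-(\log\bar\Phi)'(t)\ge t$,
$$
\bar\Phi(t-\epsilon/t)\ge e^{\epsilon/2}\,\bar\Phi(t)\qquad(t\ge1).\tag{17}
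$$
By (17), each lower bound below is incompatible with (ii).

**Failure of (Z1).** Add $x$ to $h_2$. Then $x_n=x_n^0$ and $y_n=y^0_n+x_n-e_n$, where $e_0=0$ and
$$e_n=(1-\gamma_n)e_{n-1}+\beta_n(\varsigma\varepsilon_n-x_{n-1}).$$
The variable $e_n$ is a linear combination of the $\varepsilon_k$. Its $L^2$ norm is $O(\beta_n/\sqrt{\gamma_n}+\beta_n^{3/2}/\gamma_n)=o(\sqrt{\beta_n})$. Hoeffding's inequality gives $\mathbb P(e_n>r\sqrt{\beta_n}/2)=o(\bar\Phi(r))$.

Outside that event, $X_n>r$ implies $Y_n-Y^0_n\ge\frac12r\sqrt{\beta_n/\gamma_n}\ge\epsilon/s$. Since $Y_n^0$ is independent of the $\varepsilon_k$,
$$\mathbb P(X_n>r,\ Y_n>s)\ge(1-o(1))\,\bar\Phi(r)\,\bar\Phi(s-\epsilon/s).$$

**Failure of (Z2).** Following Sarkar and Aggarwal (2026), add $\varrho(y)$ to $h_1$. Then $X_n=X^0_n+B_n$, where
$$B_n=\beta_n^{-1/2}\sum_{k\le n}\beta_k\,\varrho(y^0_{k-1})\prod_{j=k+1}^n(1-\beta_j)\ge0$$
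is independent of $X^0_n$. By Khintchine's inequality, the $L^1$ and $L^2$ norms of $\varrho(y^0_k)$ are both of order $\gamma_k^{(1+\alpha)/2}$ for $k\ge1$. Hence $\|B_n\|_{L^2}\le C\,\mathbb EB_n$ and $\mathbb EB_n\ge c\gamma_n^{(1+\alpha)/2}/\sqrt{\beta_n}$.

The Paley–Zygmund inequality gives $\mathbb P(B_n\ge\epsilon/r)\ge\epsilon$. Therefore
$$\mathbb P(X_n>r)\ge(1-o(1))\big[(1-\epsilon)\bar\Phi(r)+\epsilon\,\bar\Phi(r-\epsilon/r)\big].$$

**Failure of (Z3).** Here $s\to\infty$, and (ii) for the baseline forces $s\sqrt{\gamma_n}\le\sqrt2$. Add $\varrho(y)$ to $h_2$. The difference $d_k=y_k-y^0_k$ satisfies
$$d_k=(1-\gamma_k)d_{k-1}+\gamma_k\varrho(y_{k-1})\ge0.$$
For $k$ in the window $[n-1/(20\gamma_n),\,n]$, write $y^0_n=y^0_k\prod_{j=k+1}^n(1-\gamma_j)+S_k$. The $S_k$ are backward partial sums of independent weighted signs, with total variance at most $(1+o(1))\gamma_n/10$. Hoeffding's maximal inequality gives
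$$\mathbb P\big(\max_kS_k>s\sqrt{\gamma_n}/2\big)\le e^{-s^2}=o(\bar\Phi(s)).$$
Outside that event, $Y^0_n>s-\epsilon/s$ implies $y_k\ge y_k^0\ge s\sqrt{\gamma_n}/4$ throughout the window. Then $d_n/\sqrt{\gamma_n}\ge cs^{1+\alpha}\gamma_n^{\alpha/2}\ge\epsilon/s$, so
$$\mathbb P(Y_n>s)\ge(1-o(1))\,\bar\Phi(s-\epsilon/s).$$

**Failure of (Z4) with $b<1$.** We may assume (Z1) and (Z2), so $r^3\sqrt{\beta_n}\to0$ by (5). In the baseline, $d_n=\mathbb E(x^0_n)^2-\beta_n$ satisfies
$$d_n=(1-\beta_n)^2(d_{n-1}+\beta_{n-1}-\beta_n)+\beta_n^3.$$
The initial value contributes $O(e^{-cn^{1-b}})$, all inputs are positive, and the last $\lfloor1/\beta_n\rfloor$ inputs contribute at least $c/n$. So $\sigma_n^2:=\operatorname{Var}X^0_n\ge1+cn^{b-1}$, which gives $r/\sigma_n\le r-\epsilon/r$.

The independent summands of $X_n^0$ are $O(\sqrt{\beta_n})$. By (R2),
$$\mathbb P(X^0_n>r)=(1+o(1))\bar\Phi(r/\sigma_n)\ge(1-o(1))\,\bar\Phi(r-\epsilon/r).$$
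So the baseline itself violates (ii).

**The case $b=1$.** Use $h_1=-\kappa_*x+\sqrt{2\kappa_*-1}\,\varepsilon$. Changing $x_0$ from $0$ to $1$ increases $X_n$ by
$$\beta_n^{-1/2}\prod_{k=1}^n(1-\kappa_*\beta_k)\ge cn^{1/2-\kappa_*}\ge\epsilon/r.$$
By (17), conclusion (ii) cannot hold for both initial points. $\square$

## A.4 Proof of Theorem 2.4

Take $r=r_n$ and $m=\lceil r^2\rceil$, so that $m\to\infty$ and $m=o(n)$. Take $s=0$ for the first claim and $s=r$ for the second.

If $b=1$, then $\omega m^{\kappa-1}\le C(r^2/n)^{\kappa-1/2}\to0$. Together with (8), this gives
$$\delta\le C\big(r\sqrt{\beta_n}+s\sqrt{\gamma_n}+\omega m^{\kappa-1}\big)\to0.$$
Since $\sum c_k^2\le Cr^2$, we have
$$\sum c_k^{2+\alpha}+\sum c_k^2\beta_k/\gamma_k\le C(\delta^\alpha+\beta_m/\gamma_m)r^2=o(r^2).$$
The first and last lines of (15) are also $o(r^2)$. Hence $\mathcal E=o(r^2)$. Moreover, $\|D(V_n-V)D\|=o(r^2)$.

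Lemmas A.4 and A.3(c), with $f(w)=e^{t^Tw}$, now give for every fixed $t$
$$\log\mathbb E[e^{t^TDZ_n}\mid\Omega]=\tfrac12t^TDVDt+o(r^2).$$
Both claims follow from (R3). $\square$

## A.5 Proofs of Propositions 3.1 and 3.2

*Proposition 3.1.* The solutions of (3) are monotone in $U$. So $G'$ has the law of $G$ plus an independent centered Gaussian vector. Jensen's inequality orders the expectations of the convex function $e^F$, and (R4) orders the two marginal tails. Theorem 2.2 transfers both orderings to the iterates. $\square$

*Proposition 3.2.* Replacing $h_1$ by $h_1+h_2$ replaces $Q_{1j}$ by $Q_{1j}+Q_{2j}$, $J$ by $J+I$, and $U_{21}$ by $U_{21}+U_{22}$. It leaves $K$ and $h_1-Jh_2$ unchanged, and hence also $V$. By (4) and (3), it changes $V_{yx}$ by
$$-Q_{22}^{-1}(V_yQ_{22}^T+U_{22})=V_y.$$
Apply parts (ii) and (iii) of Theorem 2.2. $\square$

## A.6 Useful Theoretical Results

**(R1) Ehrhard (1983).** If $G$ is Gaussian and $N$ is convex, then $\rho\mapsto\Phi^{-1}(\mathbb P(N(G)\le\rho))$ is concave.

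**(R2) Feller (1943).** Let $S_n$ be a sum of independent centered variables, each bounded in absolute value by $\epsilon_n$, with $\operatorname{Var}S_n=1$. If $t_n>0$ and $(1+t_n)^3\epsilon_n\to0$, then $\mathbb P(S_n>t_n)/\bar\Phi(t_n)\to1$.

**(R3) Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6).** Suppose $v_n\to\infty$ and $v_n^{-1}\log\mathbb Ee^{v_nt^TW_n}\to\Lambda(t)$ for all $t$, where $\Lambda$ is finite and differentiable. Then $W_n$ satisfies the large deviation principle with speed $v_n$, and its rate function is the Legendre transform of $\Lambda$.

**(R4) Anderson (1955).** If $G$ is centered Gaussian, $W$ is independent of $G$, and $N$ is a norm, then $\mathbb P(N(G+W)>\rho)\ge\mathbb P(N(G)>\rho)$ for all $\rho$.
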